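# Heavy-Tailed Noise Replaces Annealing: Sharp Polynomial Functional Inequalities for Diffusion Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a little Gaussian noise to a multimodal distribution leaves its Poincaré and log-Sobolev constants exponentially large, which is why Langevin-based generative models anneal. We show that the exponential comes from the choice of noise. There is a noise of mean square size at most $\delta^2$ whose convolution with *every* distribution on a ball of radius $R$ in $\mathbb R^d$ has log-Sobolev constant $\mathcal O\big(d^2R^4/(\delta^2\log(ed))\big)$. No additive noise improves on this by more than an absolute constant. For Student's $t$ noise with $\alpha\ge2$ degrees of freedom, we prove dimension-free weighted Poincaré and log-Sobolev inequalities that grow like $R^\alpha$, and we find their exact order in both $R$ and $d$. As a consequence, Langevin Monte Carlo with one time-independent score samples any bounded data distribution in polynomial time.

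## 1 Introduction

Score-based generative models learn the score of a noised version of the data distribution $\pi_{\rm data}$ and use it to drive a diffusion (Song and Ermon, 2019). The simplest such model would add one small noise, learn one score and run Langevin dynamics.

With Gaussian noise this fails. If $\pi_{\rm data}$ is supported in a ball of radius $R$, the log-Sobolev constant of $\pi_{\rm data}*\mathcal N(0,\sigma^2I)$ is at most $6(4R^2+\sigma^2)e^{4R^2/\sigma^2}$ (Chen et al., 2021), and two atoms already force exponential growth in $R^2/\sigma^2$. The dynamics is trapped in one mode, and the score barely depends on the weights of the modes. The usual remedy is to anneal along a path of decreasing noise levels.

Cordero-Encinar, Akyildiz and Duncan (2025) analysed this remedy for Gaussian and Student's $t$ base distributions, and obtained the same complexity bound for both. They also showed, in their Lemma C.1, that the convolution of a compactly supported measure with a Student's $t$ distribution satisfies a weighted Poincaré inequality. Their constant grows like $R^{\alpha+d}$, and they pointed out that this dependence on the dimension has no Gaussian counterpart.

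We show that heavy tails in fact help exponentially. A single marginal of a heavy-tailed path, with noise of any inverse-polynomial size, satisfies functional inequalities with polynomial constants. This requires no smoothness or convexity of the data and no bound on the number of modes.

**Contributions**

- We determine, up to absolute constants, the best Poincaré and log-Sobolev constants that an additive noise of given size can guarantee for all data in a ball (Theorem 3.1). Both are polynomial, and one explicit noise attains both. Log-concave noise and noise with independent coordinates give exponential constants (Proposition 3.2).
- We solve the same problem when any approximation in Wasserstein distance is allowed. The optimum is attained by a linear interpolation path stopped at a random time (Theorem 3.3).
- We deduce polynomial guarantees for Langevin Monte Carlo without annealing (Corollary 3.5). We also extend the log-Sobolev inequality to all sub-Gaussian data, which is the largest possible class (Theorem 3.6).
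- For Student's $t$ noise, we replace $R^{\alpha+d}$ by a sharp dimension-free bound and prove the corresponding log-Sobolev inequality (Theorem 4.1). A weighted Poincaré inequality holds under a moment condition alone (Theorem 4.2).

Section 2 describes the setting. Section 3 treats the optimal base distribution and Section 4 the Student's $t$ base. Section 5 discusses earlier work. All proofs are in the appendices.

**Notation.** We write $\Lambda_d=\log(ed)$, so $1\le\Lambda_d\le d$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and a subscript lists any parameter on which the constant depends. The vector $G\sim\mathcal N(0,I)$ is independent of all other variables. A *test function* is a bounded $C^1$ function with bounded gradient.

## 2 Generative Modelling at a Single Noise Level

### 2.1 Diffusion Paths

The diffusion path with base distribution $\nu$ consists of the laws $\mu_t$ of
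$$\sqrt{\lambda_t}\,X+\sqrt{1-\lambda_t}\,Z,$$
where $X\sim\pi_{\rm data}$ and $Z\sim\nu$ are independent and $\lambda_t$ increases to $1$. For $0<\lambda_t<1$, the marginal $\mu_t$ is a dilation of the convolution of $\pi_{\rm data}$ with a rescaled copy of $\nu$. We therefore study $\mu=\pi_{\rm data}*\nu$. If $\mathbb E\|Z\|^2\le\delta^2$, then $W_2(\mu,\pi_{\rm data})\le\delta$. The score of $\mu$ can be learnt by denoising score matching.

### 2.2 Functional Inequalities and Langevin Dynamics

Let $C_{\rm PI}(\mu)$ and $C_{\rm LSI}(\mu)$ be the smallest constants such that every test function satisfies
$$\operatorname{Var}_\mu f\le C_{\rm PI}\int\|\nabla f\|^2\,\mathrm d\mu,\qquad \operatorname{Ent}_\mu f^2\le 2C_{\rm LSI}\int\|\nabla f\|^2\,\mathrm d\mu .$$
The constant $C_{\rm PI}$ is the relaxation time of the Langevin diffusion
$$\mathrm dY_t=\nabla\log\mu(Y_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t.\tag{1}$$
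Along (1), the KL divergence to $\mu$ decays at least as fast as $e^{-2t/C_{\rm LSI}}$. Given a score estimate $s_\theta$, Langevin Monte Carlo is the iteration
$$X_{l+1}=X_l+h\,s_\theta(X_l)+\sqrt{2h}\,\xi_l,\qquad \xi_l\sim\mathcal N(0,I).\tag{2}$$

### 2.3 Initial Assumptions

**A1.** *The distribution $\pi_{\rm data}$ is supported in $\{\|x\|\le R\}$.*

The second assumption is used only in the analysis of (2).

**A2.** *The score estimate satisfies $\mathbb E_\mu\|s_\theta-\nabla\log\mu\|^2\le\varepsilon_{\rm score}^2$.*

## 3 Diffusion Paths with an Optimal Base

For $\Lambda\ge1$ and $0<\delta\le R\sqrt{d/\Lambda}$, set
$$b=\frac{4R}{\sqrt\Lambda},\qquad a=\frac{\delta^2}{2db},\qquad \frac1S\sim\operatorname{Uniform}\Big[\frac1b,\frac1a\Big],\qquad \nu_\Lambda=\operatorname{Law}(SG).\tag{3}$$
Then $a\le b/32$ and $\mathbb E\|SG\|^2=dab=\delta^2/2$. The distribution $\nu_\Lambda$ has tails of Cauchy type up to radius about $b\sqrt d$, and Gaussian tails beyond. It depends on the data only through $R$.

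### 3.1 Analysis of the Noised Distribution

**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that the following holds for all $d\ge1$ and $0<\delta\le c_0R\sqrt{d/\Lambda_d}$.*

*(i) Let $\nu=\nu_{\Lambda_d}$. Every $\pi_{\rm data}$ satisfying A1 has*
$$C_{\rm PI}(\pi_{\rm data}*\nu)\lesssim\frac{d^2R^4}{\delta^2\Lambda_d^2},\qquad C_{\rm LSI}(\pi_{\rm data}*\nu)\lesssim\frac{d^2R^4}{\delta^2\Lambda_d}.$$

*(ii) Let $\nu$ be any probability measure with second moment at most $\delta^2$. There are two-point distributions $\pi_1,\pi_2$ satisfying A1 with*
$$C_{\rm PI}(\pi_1*\nu)\gtrsim\frac{d^2R^4}{\delta^2\Lambda_d^2},\qquad C_{\rm LSI}(\pi_2*\nu)\gtrsim\frac{d^2R^4}{\delta^2\Lambda_d}.$$

The proof is in Appendices B.1 and B.2. Gaussian noise of the same size gives constants exponential in $dR^2/\delta^2$. For $\delta$ above the stated range, that exponential is itself polynomial in $d$.

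The mechanism is as follows. In high dimension, the distance from a noisy point to the data determines the scale $S$, so the position carries its own temperature. Moving away from the data raises the noise level. Mass can pass between two modes by climbing to a scale at which they overlap and descending again. Every intermediate scale has inverse-polynomial probability, so this route has no exponential bottleneck.

The next result, proved in Appendix B.3, shows why the noise needs both slow decay and dependence between coordinates.

**Proposition 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $\nu$ have second moment at most $d\sigma^2$, and let $R\ge C\sigma$. Then some two-point $\pi$ satisfying A1 has*

- *$C_{\rm PI}(\pi*\nu)\gtrsim R^2\exp(cR/\sigma)$, if $\nu$ is log-concave;*
- *$C_{\rm PI}(\pi*\nu)\gtrsim\sigma^2\exp(c\min\{d,R^2/\sigma^2\})$, if $\nu$ has independent coordinates.*

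If the corruption may also shrink the data towards the origin, the dependence on $d$ improves. The resulting constants are optimal among all approximations, including those tailored to the data.

**Theorem 3.3.** *Let $0<\delta\le c_0R$, where $c_0$ is a small absolute constant.*

*(i) Take $\Lambda=d$ in (3), and let $\mu$ be the law of $(1-2S/b)_+X+SG$ with $X\sim\pi_{\rm data}$ independent of $S$. Under A1,*
$$W_2(\mu,\pi_{\rm data})\le\delta,\qquad C_{\rm PI}(\mu)\lesssim\frac{R^4}{\delta^2},\qquad C_{\rm LSI}(\mu)\lesssim\frac{dR^4}{\delta^2}.$$

*(ii) There are $\pi_1,\pi_2$ satisfying A1 such that $W_2(\mu,\pi_1)\le\delta$ implies $C_{\rm PI}(\mu)\gtrsim R^4/\delta^2$, and $W_2(\mu,\pi_2)\le\delta$ implies $C_{\rm LSI}(\mu)\gtrsim dR^4/\delta^2$.*

This is also proved in Appendices B.1 and B.2.

### 3.2 Analysis of the Langevin Algorithm

In this subsection $\mu=\pi_{\rm data}*\nu_{\Lambda_d}$, with $\delta$ as in Theorem 3.1.

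**Lemma 3.4.** *Under A1, $\nabla\log\mu$ is Lipschitz with constant $L=5d/a^2$.*

Thus $\mu$ has polynomial smoothness and log-Sobolev constants, which are the standard hypotheses for Langevin algorithms. It also has a warm start that does not depend on the data, and this lets us tolerate an $L^2$ score error.

**Corollary 3.5.** *Assume A1 and A2. Let $\varepsilon\in(0,1/2]$ and $Q=2+dR/\delta$. Initialise (2) at the law of $SG$ conditioned on $S\ge b/2$. There is an absolute constant $C$ such that, if $R\,\varepsilon_{\rm score}\le\varepsilon^2Q^{-C}$, then a suitable constant step size gives $\operatorname{TV}(\operatorname{Law}(X_M),\mu)\le\varepsilon$ with*
$$M\le Q^C\varepsilon^{-3}\log^2(1/\varepsilon).$$

Both statements are proved in Appendix B.4.

Theorem 3.1 has a statistical consequence as well. Let $\mu'=\pi'*\nu_{\Lambda_d}$, where $\pi'$ is any model supported in the ball. The log-Sobolev inequality for $\mu'$ gives
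$$\operatorname{KL}(\mu\,\|\,\mu')\lesssim\frac{d^2R^4}{\delta^2\Lambda_d}\,\mathbb E_\mu\|\nabla\log\mu-\nabla\log\mu'\|^2 .$$
The excess score matching loss at this one noise level therefore controls the whole noised distribution, including the weights of distant modes.

### 3.3 Analysis under Relaxed Assumptions

**A3.** *The data satisfy $\mathbb E\exp(\|X\|^2/R^2)\le2$.*

If any convolution $\pi_{\rm data}*\nu$ satisfies a log-Sobolev inequality, then A3 holds for some $R$, by Herbst's argument and Fubini's theorem. For small Gaussian noise the converse is false, and the constant can be infinite (Block et al., 2022). For the noise (3) the converse holds at every noise size.

**Theorem 3.6.** *Assume A3, let $0<\delta\le R\sqrt d$, and take $\Lambda=1$ in (3). Then $\mu=\pi_{\rm data}*\nu_1$ satisfies*
$$C_{\rm PI}(\mu)\lesssim\frac{d^2R^4}{\delta^2},\qquad C_{\rm LSI}(\mu)\lesssim\frac{d^3R^4}{\delta^2}\log\frac{32dR^2}{\delta^2}.$$

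See Appendix B.5 for the proof.

## 4 Student's $t$ Diffusion Paths

We now take the base used in heavy-tailed diffusion models (Pandey et al., 2025),
$$\nu(z)\propto\Big(1+\frac{\|z\|^2}{\alpha\sigma^2}\Big)^{-(\alpha+d)/2},\qquad\alpha\ge2 .$$
Its polynomial tails rule out unweighted inequalities. Define
$$\omega(y)=\sigma^2+R^2+\|y\|^2,\qquad q=1+\frac{R^2}{\sigma^2\Lambda_d}.$$

**Theorem 4.1.** *Under A1, the measure $\mu=\pi_{\rm data}*\nu$ satisfies, for every test function,*
$$\operatorname{Var}_\mu f\lesssim_\alpha q^{\alpha/2}\int\omega\,\|\nabla f\|^2\,\mathrm d\mu,\tag{4}$$
$$\operatorname{Ent}_\mu f^2\lesssim_\alpha\int\Big[\Big(1+\frac{R^2}{\sigma^2}\Big)q^{\alpha/2-1}+\log\Big(e+\frac{\omega}{d\sigma^2}\Big)\Big]\omega\,\|\nabla f\|^2\,\mathrm d\mu.\tag{5}$$
*If $R^2\ge C_\alpha\sigma^2\Lambda_d$ for a large enough $C_\alpha$, then each inequality is reversed, up to a constant depending only on $\alpha$, by a two-point data distribution and a non-constant test function.*

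Both $q^{\alpha/2}$ and $(1+R^2/\sigma^2)q^{\alpha/2-1}$ are at most $(1+R^2/\sigma^2)^{\alpha/2}$, so the bounds are dimension-free. For $\sigma=1$ and the weight $1+\|y\|^2$ of Cordero-Encinar et al. (2025), (4) gives the constant $\mathcal O_\alpha((1+R)^{\alpha+2})$.

To apply the theorem to a marginal $\mu_t$, replace $(R,\sigma)$ by $(\sqrt{\lambda_t}R,\sqrt{1-\lambda_t}\,\sigma)$. Inequality (4) bounds the relaxation time of
$$\mathrm dY_t=(\omega\nabla\log\mu+\nabla\omega)(Y_t)\,\mathrm dt+\sqrt{2\omega(Y_t)}\,\mathrm dB_t,$$
which again uses only one score.

With a larger weight, the data may themselves be heavy-tailed.

**Theorem 4.2.** *Let $d\ge2$ and suppose only that $\mathbb E\|X\|^\alpha\le R^\alpha$. Then*
$$\operatorname{Var}_\mu f\lesssim_\alpha\sigma^{-\alpha}\int\omega^{1+\alpha/2}\,\|\nabla f\|^2\,\mathrm d\mu .$$

Both theorems are proved in Appendix C.

## 5 Related Work

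**Convolutions and mixtures.** Log-Sobolev inequalities for Gaussian convolutions were developed by Zimmermann (2013), Wang and Wang (2016), Bardet et al. (2018) and Chen et al. (2021). Weighted inequalities for Student's $t$ distributions appear in Bobkov and Ledoux (2009), and Cattiaux et al. (2026) study weak inequalities under perturbation.

We use the mixture decomposition of Bardet et al. and Chen et al., and we tighten a defective inequality as Chen et al. do. These two works and Cordero-Encinar et al. (2025) compare components in $\chi^2$ divergence. That comparison cannot give Theorem 4.1. As $d\to\infty$ the scale becomes observable, and the $\chi^2$ divergence between two distant translates of $\nu$ tends to infinity.

**Tempering.** Comparing components through their overlap goes back to Madras and Randall (2002), and estimates for differences of component means appear in Chafaï and Malrieu (2010). Ge et al. (2018) use a decomposition to analyse simulated tempering for mixtures.

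The closest earlier result is due to Qin and Risteski (2024). They add a continuous noise variable to a Gaussian mixture and prove a polynomial Poincaré inequality on the extended space, independently of the number of components. The idea that a continuum of noise levels removes the exponential barrier is thus already present there. Their polynomial has high degree, and their noise variable favours large values, so the spatial marginal is not a small perturbation of the data. Our results add log-Sobolev inequalities, arbitrarily small noise, the Student's $t$ case and matching lower bounds over all noises.

**Score-based generative models.** Lee et al. (2022) analyse Langevin Monte Carlo with an estimated score under a log-Sobolev inequality. Koehler et al. (2023) relate the same inequality to the efficiency of score matching. Theorem 3.1 supplies this hypothesis for all bounded data. Denoisers that are not told the noise level are studied by Sun et al. (2025) and Kadkhodaie et al. (2026).

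With Gaussian noise and approximate scores, $\widetilde\Omega(\sqrt d)$ distinct noise levels are necessary for polynomial-time sampling (Xun and Price, 2026), and $\widetilde{\mathcal O}(\sqrt d)$ score evaluations suffice (Chen et al., 2026). Corollary 3.5 uses a single score, but many more evaluations than these samplers.

## 6 Conclusions

Every bounded distribution is one small, data-independent convolution away from a smooth distribution with a polynomial log-Sobolev constant. We found the exact order of this constant for the best additive noise, for the best unrestricted approximation and, in weighted form, for Student's $t$ noise. With a suitable base distribution, annealing can save only a polynomial factor.

We have not optimised the step count in Corollary 3.5, and we do not claim that the log-Sobolev bound in Theorem 3.6 is sharp.

## Appendix A: Background

We abbreviate $\pi=\pi_{\rm data}$.

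**Standard inequalities.** The measure $\mathcal N(x,s^2I)$ has $C_{\rm PI}=C_{\rm LSI}=s^2$. Rothaus' lemma (Bakry et al., 2014, Lemma 5.1.4) states that
$$\operatorname{Ent}_\mu f^2\le\operatorname{Ent}_\mu(f-\mathbb E_\mu f)^2+2\operatorname{Var}_\mu f.\tag{6}$$
For equivalent probability measures $P,P'$ and bounded $\psi\ge0$, Jensen's inequality gives
$$\mathbb E_P\psi\,\log\frac{\mathbb E_P\psi}{\mathbb E_{P'}\psi}\le\mathbb E_P\Big[\psi\log\frac{\mathrm dP}{\mathrm dP'}\Big].\tag{7}$$
It also gives
$$\operatorname{Ent}_\mu f^2\ge\mathbb E_\mu f^2\,\log\frac1{\mu(f\ne0)}.\tag{8}$$

**Scale mixtures.** Let $S$ have a positive continuous density $w$ on an interval $\mathcal I\subset(0,\infty)$, with distribution function $F$ and $\mathbb ES^{-2}<\infty$. Let $\kappa:\mathcal I\to[0,1]$ be Lipschitz, with $|\kappa'|\,\|x\|\le\sqrt d$ for $x\in\operatorname{supp}\pi$. Convolution is the case $\kappa\equiv1$. Put
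$$Y_x=\kappa(S)x+SG,\qquad P_x=\operatorname{Law}(Y_x),\qquad\mu=\int P_x\,\pi(\mathrm dx).$$
For a test function $f$, define
$$u_x(s)=\mathbb E[f(Y_x)\mid S=s],\quad n_x(s)^2=\mathbb E[f(Y_x)^2\mid S=s],\quad g_x(s)^2=\mathbb E[\|\nabla f(Y_x)\|^2\mid S=s].$$
Denote their averages over $S$ by
$$m_x=\mathbb Ef(Y_x),\qquad N_x=\mathbb Ef(Y_x)^2,\qquad D_x=\mathbb E\|\nabla f(Y_x)\|^2.$$
For a positive continuous function $v$ on $\mathcal I$, chosen in each application, set
$$\mathcal E_x=\int_{\mathcal I}g_x^2\,v\,\mathrm ds,\qquad \mathcal E=\int\mathcal E_x\,\pi(\mathrm dx).$$

Conditioning on the component gives
$$\operatorname{Var}_\mu f=\int\operatorname{Var}_{P_x}f\,\mathrm d\pi+\operatorname{Var}_\pi m,\qquad\operatorname{Ent}_\mu f^2=\int\operatorname{Ent}_{P_x}f^2\,\mathrm d\pi+\operatorname{Ent}_\pi N.\tag{9}$$
The Gaussian Poincaré inequality, and Cauchy–Schwarz applied to $u_x'=\mathbb E\langle\kappa'x+G,\nabla f\rangle$, give
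$$n_x^2-u_x^2\le s^2g_x^2,\qquad|u_x'|\le\sqrt{2d}\,g_x.\tag{10}$$
At a fixed scale $s$, Gaussian integration by parts gives $\mathbb E[f^2\|G\|^2]=dn_x^2+2s\,\mathbb E[f\langle G,\nabla f\rangle]$. Applying Cauchy–Schwarz and solving the quadratic inequality, we obtain
$$\mathbb E[f(Y_x)^2\|G\|^2\mid S=s]^{1/2}\le\sqrt d\,n_x+2sg_x.\tag{11}$$

**Preliminary results.** The first lemma reduces the entropy between components to a comparison of two components. In this comparison, the reference component may be given exponentially more weight.

**Lemma A.1.** *Suppose that for all $x,x'\in\operatorname{supp}\pi$ and all $\ell\ge1$,*
$$N_x\le3e^\ell N_{x'}+\frac\Gamma\ell\big(\mathcal E_x+e^\ell\mathcal E_{x'}\big).\tag{12}$$
*Then $\operatorname{Ent}_\pi N\le3\,\mathbb E_\mu f^2+3\Gamma\mathcal E$.*

*Proof.* Normalise $f$ so that $\int N\,\mathrm d\pi=1$, and integrate (12) over $x'$. If $N_x\ge6e$, the choice $\ell=\log(N_x/6)$ gives $N_x\ell\le2\Gamma(\mathcal E_x+N_x\mathcal E/6)$. If $N_x<6e$, then $\log N_x\le3$. In both cases,
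$$N_x\log N_x\le3N_x+2\Gamma\mathcal E_x+\Gamma N_x\mathcal E/3.$$
Integrating over $x$ completes the proof. ∎

The second lemma estimates the cost of climbing to a scale near $t$, changing component and descending. For $[t,2t]\subset\mathcal I$, define
$$\mathcal R(t)=d\left[\int_{\mathcal I\cap(0,2t)}\frac Fv\,\mathrm ds+\int_{\mathcal I\cap(t,\infty)}\frac{(1-F)^2}v\,\mathrm ds+\frac{t^2}{\int_t^{2t}v\,\mathrm ds}\right].$$

**Lemma A.2.** *Let $\ell\ge0$, and suppose that $\kappa(r)\|x-x'\|\le r\sqrt{\ell+\Lambda_d}$ for all $r\in[t,2t]$. Then*
$$(m_x-m_{x'})^2+\mathbb E\big[(u_x(S)-m_{x'})^2\mathbf 1_{S\le t}\big]\lesssim\mathcal R(t)\big(\mathcal E_x+e^\ell\mathcal E_{x'}\big).$$

*Proof.* Write $\mathcal T=\mathcal E_x+e^\ell\mathcal E_{x'}$, which we may assume finite. Choose $r\in[t,2t]$ with
$$g_x(r)^2+e^\ell g_{x'}(r)^2\le\mathcal T\Big/\int_t^{2t}v\,\mathrm ds.$$
Let $\varphi,\varphi'$ be the densities of $Y_x,Y_{x'}$ given $S=r$, and put $\beta=\kappa(r)\|x-x'\|/r$. We claim that
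$$\int\min(\varphi,e^\ell\varphi')\ge\mathbb P_\varphi\big(\log(\varphi/\varphi')\le\ell\big)\ge\frac1{5d}.$$
Under $\varphi$, the log-likelihood ratio has law $\mathcal N(\beta^2/2,\beta^2)$. If $\beta^2\le2\ell$, the probability is at least $1/2$. Otherwise the hypothesis gives $\beta^2\le2\Lambda_d$. The normal distribution function satisfies $\Phi(-z)\ge e^{-z^2}/3$ for $z\ge0$, so the probability is at least $\Phi(-\beta/2)\ge1/(3\sqrt{ed})$. This proves the claim.

Integrate the inequality
$$(u_x(r)-u_{x'}(r))^2\le2(f-u_x(r))^2+2(f-u_{x'}(r))^2$$
against $\min(\varphi,e^\ell\varphi')$ and use (10). This gives
$$(u_x(r)-u_{x'}(r))^2\le10d\,r^2\big(g_x(r)^2+e^\ell g_{x'}(r)^2\big)\le40\,\mathcal R(t)\,\mathcal T.$$

Next, $m_x-u_x(r)=\int_{\mathcal I}(\mathbf 1_{s>r}-F(s))\,u_x'(s)\,\mathrm ds$. By (10), Cauchy–Schwarz and $F^2\le F$,
$$(m_x-u_x(r))^2\le2\mathcal R(t)\mathcal E_x,$$
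and the same holds for $x'$. Similarly,
$$\mathbb E\big[(u_x(S)-u_x(r))^2\mathbf 1_{S\le t}\big]\le2d\,\mathcal E_x\,\mathbb E\Big[\mathbf 1_{S\le t}\int_S^r\frac{\mathrm ds}{v}\Big]\le2\mathcal R(t)\mathcal E_x.$$
The triangle inequality combines these estimates. ∎

The third lemma compares two components directly. We use it at scales where they are close.

**Lemma A.3.** *For a Borel set $B$, let $N_x^B=\mathbb E[f(Y_x)^2\mathbf 1_{S\in B}]$. If $N_x^B>0$, then*
$$N_x^B\log\frac{N_x^B}{N_{x'}^B}\le\frac{\|x-x'\|^2}2\,\mathbb E\big[S^{-2}f(Y_x)^2\mathbf 1_{S\in B}\big]+2\|x-x'\|\sqrt{N_x^BD_x}.$$

*Proof.* Apply (7) to the laws of $(S,Y_x)$ and $(S,Y_{x'})$. Under the first law, the log-likelihood ratio is
$$\frac{\kappa(S)^2\|x-x'\|^2}{2S^2}+\frac{\kappa(S)\langle x-x',G\rangle}S.$$
By Gaussian integration by parts, the second term contributes $2\mathbb E[\kappa(S)f\langle x-x',\nabla f\rangle\mathbf 1_{S\in B}]$. Conclude by Cauchy–Schwarz and $\kappa\le1$. ∎

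## Appendix B: Proofs of Section 3

### B.1 Upper bounds in Theorems 3.1 and 3.3

We treat the two constructions together.

- For Theorem 3.1, take $\Lambda=\Lambda_d$ and $\kappa\equiv1$.
- For Theorem 3.3, take $\Lambda=d$ and $\kappa(s)=(1-2s/b)_+$. Then $R|\kappa'|\le\sqrt d$ and $\mathbb E\|Y_x-x\|^2\le2d\,\mathbb ES^2=\delta^2$, which gives the Wasserstein bound.

Choose $v=w$, so that $\mathcal E_x=D_x$ and $\mathcal E=\int\|\nabla f\|^2\mathrm d\mu$. Put
$$K=\frac{db^3}a=\frac{512\,d^2R^4}{\Lambda^2\delta^2},\qquad\text{so that}\qquad\Lambda K=\frac{16\,dR^2b}a.$$
We must prove $C_{\rm PI}\lesssim K$ and $C_{\rm LSI}\lesssim\Lambda K$. On $\mathcal I=[a,b]$,
$$w(s)=\frac{ab}{(b-a)s^2}\ge\frac a{s^2},\qquad1-F(s)\le\frac as,\qquad\text{and hence}\qquad\mathcal R(t)\lesssim d\Big(\frac{t^3}a+ab\Big).\tag{13}$$

*Step 1: one component.* By (13) and Cauchy–Schwarz,
$$d\Big(\int_a^bg_x\,\mathrm ds\Big)^2\le KD_x,\qquad\int_a^bs\,g_x^2\,\mathrm ds\le KD_x.$$
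Conditioning on $S$ and using (10), we get
$$\operatorname{Var}_{P_x}f\le b^2D_x+(\max u_x-\min u_x)^2\le3KD_x.\tag{14}$$

Since $(n_x^2)'=2\mathbb E[f\langle\kappa'x+G,\nabla f\rangle]$, (11) gives $|(n_x^2)'|\le4\sqrt d\,n_xg_x+4sg_x^2$. Write $\bar n=\max n_x$. Integrating, and using $\min n_x^2\le N_x$, gives
$$\bar n^2\le N_x+4\bar n\sqrt{KD_x}+4KD_x.$$
Hence $\bar n^2\le2N_x+24KD_x$. Conditioning on $S$ and using the Gaussian log-Sobolev inequality now gives
$$\operatorname{Ent}_{P_x}f^2\le2b^2D_x+N_x\log(\bar n^2/N_x)\le2N_x+26KD_x.\tag{15}$$

*Step 2: the Poincaré inequality.* Lemma A.2 applies with $t=b/2$ and $\ell=0$. Indeed, in the first construction $\|x-x'\|\le2R=t\sqrt{\Lambda_d}$, and in the second $\kappa$ vanishes on $[t,2t]$. Therefore
$$(m_x-m_{x'})^2\lesssim K(D_x+D_{x'}).\tag{16}$$
Integrating over $x,x'$ and using (9) and (14) yields $C_{\rm PI}(\mu)\lesssim K$.

*Step 3: condition (12) holds with $\Gamma\lesssim\Lambda K$.* For $1\le\ell\le\Lambda$, (14) and (16) give
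$$N_x=m_x^2+\operatorname{Var}_{P_x}f\le2N_{x'}+CK(D_x+D_{x'}),$$
which suffices because $K\le\Lambda K/\ell$.

For $\ell>\Lambda$, put $t=2R/\sqrt\ell<b/2$ and $B=(t,\infty)$. If $N_x^B>e^\ell N_{x'}^B$, Lemma A.3 gives $\ell\le\ell/2+4R\sqrt{D_x/N_x^B}$. Thus, in every case,
$$N_x^B\le e^\ell N_{x'}+64R^2D_x/\ell^2.$$
If $t\le a$, then $N_x=N_x^B$, and we are done since $R^2\le\Lambda K$. If $t>a$, then (10) and Lemma A.2 bound the remaining part:
$$N_x-N_x^B\le t^2D_x+2N_{x'}+C\mathcal R(t)(D_x+e^\ell D_{x'}).$$
Here $\ell t^2=4R^2$. By (13) and $a<t<b$,
$$\ell\,\mathcal R(t)\lesssim dR^2\Big(\frac ta+\frac{ab}{t^2}\Big)\lesssim\frac{dR^2b}a\lesssim\Lambda K.$$
Adding the two parts proves (12).

*Step 4: the log-Sobolev inequality.* By (9), (15) and Lemma A.1,
$$\operatorname{Ent}_\mu f^2\le5\,\mathbb E_\mu f^2+C\Lambda K\mathcal E.$$
Apply this to $f-\mathbb E_\mu f$, and use (6) and Step 2. We obtain $C_{\rm LSI}(\mu)\lesssim\Lambda K$. ∎

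### B.2 Lower bounds in Theorems 3.1 and 3.3

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

**Lemma B.1.** *Let $k\ge2$ and*
$$\rho=\frac R{12}\sqrt{\frac d{(k+1)\Lambda_d}}.$$
*Suppose that $\nu(\|z\|\ge r)\le(\delta/r)^k$ for all $r>0$, and that $\delta/\rho$ is below a small constant depending only on $k$. Then there are a unit vector $\zeta$ and a test function $f$, supported in $\{\|y\|\le2\rho\}$, with the following properties. Let $\pi_p$ give mass $p$ to $0$ and mass $1-p$ to $R\zeta$. Put $\mu_p=\pi_p*\nu$ and $p_*=1/(6d)$. Then*
$$\int\|\nabla f\|^2\,\mathrm d\mu_p\lesssim_k\frac p{\rho^2}\Big(\frac\delta\rho\Big)^k\quad\text{for }p\ge p_*,$$
$$\operatorname{Var}_{\mu_{1/2}}f\ge\frac1{12},\qquad\operatorname{Ent}_{\mu_{p_*}}f^2\ge\frac{p_*\Lambda_d}2.$$

*Proof.* Consider the set
$$B_\zeta=\{z:|\langle z,\zeta\rangle|\ge R/3,\ \|z-\langle z,\zeta\rangle\zeta\|\le2\rho\}.$$
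Every $z\in B_\zeta$ has $\|z\|\ge R/3$ and $\langle z/\|z\|,\zeta\rangle^2\ge R^2/(R^2+36\rho^2)$. A uniform unit vector satisfies $\mathbb P(|\zeta_1|\ge u)\le2e^{-du^2/2}$ (Ball, 1997, Lemma 2.2). So, for fixed $z$,
$$\mathbb P_\zeta(z\in B_\zeta)\le2\exp\big(-\min\{d/4,(k+1)\Lambda_d\}\big)\lesssim_kd^{-k/2-2}.$$
By Fubini's theorem and $\rho\le R\sqrt d$, we can fix $\zeta$ with
$$\nu(B_\zeta)\lesssim_kd^{-k/2-2}(\delta/R)^k\le d^{-2}(\delta/\rho)^k.$$

Take
$$f(y)=\chi(3\langle y,\zeta\rangle/R)\,\chi(\|y\|/\rho),$$
so that $\|\nabla f\|^2\lesssim d/\rho^2$ everywhere. If $z\notin B_\zeta$, then $f$ and $\nabla f$ vanish at $R\zeta+z$, and $f$ agrees with $\chi(\|\cdot\|/\rho)$ near $z$. Therefore
$$\int\|\nabla f\|^2\,\mathrm d\mu_p\lesssim\frac p{\rho^2}\,\nu(\|z\|\ge\rho)+\frac d{\rho^2}\,\nu(B_\zeta),$$
which proves the first claim.

When $\delta/\rho$ is small enough, $\nu(B_\zeta)\le p_*$ and $\nu(\|z\|\ge\rho)\le1/3$. Then $\mu_p(f=1)\ge p/2$ and $\mu_p(f\ne0)\le p+p_*$. The variance bound follows from $\operatorname{Var}_{\mu_p}f\ge\mu_p(f=0)\,\mu_p(f=1)$. The entropy bound follows from (8). ∎

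*Proof of Theorem 3.1(ii).* By Markov's inequality, Lemma B.1 applies with $k=2$. It gives $C_{\rm PI}(\mu_{1/2})\gtrsim\rho^4/\delta^2$ and $C_{\rm LSI}(\mu_{p_*})\gtrsim\Lambda_d\rho^4/\delta^2$, where $\rho^2\asymp dR^2/\Lambda_d$. ∎

*Proof of Theorem 3.3(ii).* In each case, couple $X\sim\pi_i$ and $Y\sim\mu$ so that $\mathbb E\|X-Y\|^2\le\delta^2$. The event $E=\{\|X-Y\|\ge R/8\}$ has probability at most $\eta=64\delta^2/R^2$, and we may assume $\eta\le1/4$.

Let $\pi_1$ be uniform on $0$ and a point of norm $R$, and take $f(y)=\chi(8\|y\|/R)$. Outside $E$, we have $f(Y)=f(X)$ and $\nabla f(Y)=0$. Hence $\operatorname{Var}_\mu f\ge1/16$ and $\int\|\nabla f\|^2\mathrm d\mu\lesssim\eta/R^2$, which gives the first bound.

Let $\pi_2$ be uniform on a maximal $R/2$-separated subset $\{x_1,\dots,x_J\}$ of the ball. Comparing volumes gives $J\ge2^d$. Put $f_j(y)=\chi(8\|y-x_j\|/R)$. The sets $\{f_j>0\}$ are disjoint, so some $j$ satisfies
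$$\mathbb P(E,\,X=x_j)+\mathbb P(E,\,f_j(Y)>0)\le2\eta/J.$$
For this $j$,
$$\mu(f_j=1)\ge\frac1{2J},\qquad\mu(f_j>0)\le\frac3{2J},\qquad\int\|\nabla f_j\|^2\,\mathrm d\mu\lesssim\frac\eta{JR^2}.$$
By (8), $\operatorname{Ent}_\mu f_j^2\gtrsim d/J$, which gives the second bound. ∎

### B.3 Proof of Proposition 3.2

Suppose first that $\nu$ is log-concave. Choose a unit vector $\zeta$ with $\mathbb E\langle Z,\zeta\rangle^2\le\sigma^2$. This marginal is log-concave, so Borell's lemma gives
$$\mathbb P(|\langle Z,\zeta\rangle|\ge R/3)\lesssim e^{-cR/\sigma}.$$
Let $\pi$ be uniform on $\{0,R\zeta\}$. For $R/\sigma$ large, the function $f(y)=\chi(3\langle y,\zeta\rangle/R)$ has variance $\gtrsim1$ under $\pi*\nu$, and its mean squared gradient is $\lesssim R^{-2}e^{-cR/\sigma}$.

Suppose next that the coordinates are independent. At least $\lceil d/2\rceil$ of them have second moment at most $2\sigma^2$. Choose a set $J$ consisting of
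$$k=\min\big\{\lceil d/2\rceil,\lfloor R^2/(144\sigma^2)\rfloor\big\}$$
such coordinates, and let $\pi$ be uniform on $0$ and $x=12\sigma\mathbf 1_J$.

For $i\in J$, we have $\mathbb P(|Z_i|\ge4\sigma)\le1/8$. Let $E$ be the event that $|Z_i|\ge4\sigma$ for at least $k/3$ of these coordinates. The Markov and Hoeffding inequalities give $\mathbb P(E)\le\min\{3/8,e^{-k/12}\}$. Take
$$f(y)=\chi\Big(\frac3k\sum_{i\in J}\chi\Big(\frac{y_i}{4\sigma}\Big)\Big).$$
Outside $E$, we have $f(Z)=0$ and $f(x+Z)=1$, and both gradients vanish. Since $\|\nabla f\|^2\lesssim\sigma^{-2}$ everywhere, $C_{\rm PI}(\pi*\nu)\gtrsim\sigma^2e^{k/12}$. ∎

### B.4 Proofs of Lemma 3.4 and Corollary 3.5

*Proof of Lemma 3.4.* Put $Z=SG$, $Y=X+Z$, $\tau=S^{-2}$ and $\tau_0=b^{-2}$. Differentiating the mixture gives
$$\nabla^2\log\mu(Y)=-\mathbb E[\tau\mid Y]\,I+\operatorname{Cov}(\tau Z\mid Y).$$
The first term lies between $-a^{-2}I$ and $0$.

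Given $(X,Y)$, the variable $\tau$ has density $p(\tau)\propto\tau^{(d-1)/2}e^{-\tau\|Z\|^2/2}$ on $[\tau_0,a^{-2}]$. Since $\int((\tau-\tau_0)p)'\,\mathrm d\tau\ge0$,
$$\|Z\|^2\,\mathbb E[\tau-\tau_0\mid X,Y]\le d+1.$$
Writing $\tau Z=(\tau-\tau_0)Z-\tau_0X+\tau_0Y$, we obtain
$$\|\operatorname{Cov}(\tau Z\mid Y)\|_{\rm op}\le\frac{2(d+1)}{a^2}+\frac{2R^2}{b^4}\le\frac{5d}{a^2}.\qquad∎$$

*Proof of Corollary 3.5.* Let $p_0$ be the initial density. Since $\mathbb P(S\ge b/2)\ge a/b$, we have $\mu\ge(a/b)\,\pi*p_0$. Joint convexity of the $\chi^2$ divergence, together with its value for two Gaussians, gives
$$\int\frac{p_0^2}\mu\le\frac ba\,e^{4R^2/b^2}\le W:=\frac{2db}a.$$

Put $\eta=\varepsilon/3$, and let $\tilde p_0$ be $p_0$ conditioned on $\{p_0\le(W/\eta)\mu\}$. By Markov's inequality, $\operatorname{TV}(p_0,\tilde p_0)\le\eta$ and $\tilde p_0\le(2W/\eta)\mu$. The path law of (1) started from $\tilde p_0$ is therefore at most $2W/\eta$ times the stationary path law. Under the stationary law, reversibility and the spectral theorem give $\mathbb E\|Y_t-Y_s\|^2\le2d|t-s|$.

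Start both (1) and (2) from $\tilde p_0$, and let $T=Mh$. Girsanov's theorem, with the usual localisation (Chen et al., 2023), bounds the KL divergence from the law of $Y_T$ to that of $X_M$ by
$$\frac14\int_0^T\mathbb E\|\nabla\log\mu(Y_t)-s_\theta(Y_{h\lfloor t/h\rfloor})\|^2\,\mathrm dt\le\frac{WT}\eta\big(\varepsilon_{\rm score}^2+2dL^2h\big).$$
Combine this with Pinsker's inequality and the decay of the $\chi^2$ divergence along (1). For the algorithm started from $p_0$, we get
$$\operatorname{TV}(\operatorname{Law}(X_M),\mu)\le\eta+\sqrt{\frac{2W}\eta}\Big(e^{-T/C_{\rm PI}(\mu)}+\sqrt{T(\varepsilon_{\rm score}^2+2dL^2h)}\Big).$$

By Theorem 3.1 and Lemma 3.4, the quantities $d$, $W$, $C_{\rm PI}(\mu)/R^2$ and $LR^2$ are bounded by fixed powers of $Q$. Take $T=R^2Q^{C_1}\log(1/\varepsilon)$ and $M=\lceil C_2WT^2dL^2/\varepsilon^3\rceil$, with large absolute constants $C_1,C_2$. The right-hand side is then at most $\varepsilon$ under the stated condition on $\varepsilon_{\rm score}$. ∎

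### B.5 Proof of Theorem 3.6

Use the notation of Appendix B.1 with $\Lambda=1$ and $\kappa\equiv1$. The estimates (13)–(15) do not require bounded support.

Apply Lemma A.2 with $t=b/2=2R$ and $\ell=(\|x\|^2+\|x'\|^2)/(2R^2)$. Let $\pi'$ be $\pi$ conditioned on $\{\|x'\|\le2R\}$. By A3, $\pi'\le2\pi$, and $\int e^\ell\,\pi(\mathrm dx)\le2e^2$ for $x'\in\operatorname{supp}\pi'$. Hence
$$\operatorname{Var}_\pi m\le\iint(m_x-m_{x'})^2\,\pi(\mathrm dx)\,\pi'(\mathrm dx')\lesssim K\mathcal E.$$
Together with (9) and (14), this gives $C_{\rm PI}(\mu)\lesssim K$.

For the entropy, normalise $f$ so that $\mathbb E_\mu f^2=1$. Let $S,S',X'$ be independent, where $X'\sim\pi$ and $S'$ has the law of $S$ conditioned on $S\ge b/2$. Given these variables, draw $Y=x+SG$ under $P$, and draw $Y\sim\mathcal N(X',S'^2I)$ under $P'$. Then $\mathbb E_{P'}f(Y)^2\le b/a$. Under $P$,
$$\log\frac{\mathrm dP}{\mathrm dP'}\le d\log\frac ba+\frac{\|x\|^2+\|X'\|^2}{2R^2}+4\|G\|^2.$$
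Using (7), (11) and $\mathbb E\|X'\|^2\le R^2$, we find
$$N_x\log N_x\le N_x\Big[(d+1)\log\frac ba+8d+\frac12+\frac{\|x\|^2}{2R^2}\Big]+32b^2D_x.$$

The variational formula for entropy and A3 give
$$\int N_x\frac{\|x\|^2}{R^2}\,\pi(\mathrm dx)\le\operatorname{Ent}_\pi N+\log2.$$
The entropy is finite because $f$ is bounded. We can therefore integrate the preceding bound over $x$ and absorb half of $\operatorname{Ent}_\pi N$ on the left. With (9) and (15), and undoing the normalisation, this gives
$$\operatorname{Ent}_\mu f^2\lesssim d\log(b/a)\,\mathbb E_\mu f^2+K\mathcal E.$$
By (6) and the Poincaré bound, $C_{\rm LSI}(\mu)\lesssim dK\log(b/a)$, where $b/a=32dR^2/\delta^2$. ∎

## Appendix C: Proofs of Section 4

In this appendix, all implicit constants may depend on $\alpha$. Rescale so that $\alpha\sigma^2=1$.

### C.1 Estimates for one component

We have $Z=SG$ with $S^{-2}\sim\chi^2_\alpha$, so $w(s)\propto s^{-\alpha-1}e^{-1/(2s^2)}$ on $(0,\infty)$. By l'Hôpital's rule,
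$$F(s)\asymp s^3w(s)\quad(s\le1),\qquad1-F(s)\asymp s\,w(s)\asymp s^{-\alpha}\quad(s\ge1).\tag{17}$$
Given $Z$, the variable $(1+\|Z\|^2)S^{-2}$ has law $\chi^2_{d+\alpha}$. Hence
$$\mathbb E[S^2\mid Z]=\frac{1+\|Z\|^2}{d+\alpha-2}.\tag{18}$$

Take $\kappa\equiv1$ and $v(s)=(d+\alpha-2)s^2w(s)$. By (18),
$$\mathcal E_x=\mathbb E\big[(1+\|Z\|^2)\|\nabla f(x+Z)\|^2\big]\ge D_x.$$
Since $v(s)\ge d\,s^2w(s)$, (17) gives
$$\mathcal R(t)\lesssim t^\alpha\qquad(t\ge1).\tag{19}$$

The variable $\log S$ has a log-concave density that depends only on $\alpha$, so it satisfies a Poincaré inequality. Conditioning on $S$ and using (10), we obtain
$$\operatorname{Var}_{P_x}f\lesssim\mathbb E[S^2g_x(S)^2]+\mathbb E[S^2u_x'(S)^2]\lesssim\mathcal E_x.\tag{20}$$

For the entropy, write $S=\psi(\xi)$, where $\xi\sim\mathcal N(0,1)$ and $\psi=F^{-1}\circ\Phi$. Then $\psi'(\xi)=\Phi'(\xi)/w(S)$. Mills' ratio gives $\Phi'(\xi)\lesssim p\sqrt{\log(e/p)}$, both for $p=F(S)$ and for $p=1-F(S)$. By (17),
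$$\psi'(\xi)^2\lesssim S^2\log(e+S^2).$$
Apply the Gaussian log-Sobolev inequality to $f(x+\psi(\xi)G)$. Then condition on $Z$, and use (18) and Jensen's inequality:
$$\begin{aligned}\operatorname{Ent}_{P_x}f^2&\lesssim\mathbb E\big[\big(S^2+\|Z\|^2\log(e+S^2)\big)\|\nabla f(x+Z)\|^2\big]\\&\lesssim\mathbb E\Big[(1+\|Z\|^2)\log\Big(e+\frac{1+\|Z\|^2}d\Big)\|\nabla f(x+Z)\|^2\Big].\end{aligned}\tag{21}$$

### C.2 Proof of Theorem 4.1

Under A1, $1+\|Z\|^2\lesssim\omega(x+Z)$, so $\mathcal E\lesssim\int\omega\|\nabla f\|^2\mathrm d\mu$. We may assume this is finite.

For $\ell\ge0$, put $t_\ell=1+2R/\sqrt{\ell+\Lambda_d}$. Lemma A.2 and (19) give
$$(m_x-m_{x'})^2\lesssim t_\ell^\alpha\big(\mathcal E_x+e^\ell\mathcal E_{x'}\big).\tag{22}$$
Since $t_0^2\asymp q$, the case $\ell=0$, together with (9) and (20), proves (4).

We next verify (12) with $\Gamma\lesssim(1+R^2)q^{\alpha/2-1}$. Let $\ell_0=4\alpha(1+R^2)$. For $1\le\ell\le\ell_0$, (20) and (22) give
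$$N_x\le2N_{x'}+Ct_\ell^\alpha(\mathcal E_x+e^\ell\mathcal E_{x'}).$$
This suffices because
$$\ell\,t_\ell^\alpha\le(\ell\,t_\ell^2)\,t_0^{\alpha-2}\lesssim(1+R^2)q^{\alpha/2-1}.$$

For $\ell>\ell_0$, integrate the identity $(sw)'=(s^{-2}-\alpha)w$ against $n_x^2$ to get
$$\mathbb E[S^{-2}f(Y_x)^2]=\alpha N_x-2\mathbb E[f(Y_x)\langle Z,\nabla f(Y_x)\rangle]\le\alpha N_x+2\sqrt{N_x\mathcal E_x}.$$
If $N_x\le e^\ell N_{x'}$, then (12) is immediate. Otherwise, Lemma A.3 with $B=(0,\infty)$ gives
$$\ell\le2\alpha R^2+4(R^2+R)\sqrt{\mathcal E_x/N_x}.$$
The first term on the right is at most $\ell/2$, so
$$N_x\lesssim\frac{(1+R^2)^2}{\ell^2}\,\mathcal E_x\lesssim\frac{1+R^2}\ell\,\mathcal E_x.$$
This proves (12).

By (9), (21) and Lemma A.1, inequality (5) holds with an additional term $3\mathbb E_\mu f^2$. Rothaus' lemma (6) and inequality (4) remove this term, since $q\lesssim1+R^2$.

*Sharpness.* By (17), $\mathbb P(S\ge s)\lesssim s^{-\alpha}$ for all $s>0$. Hence
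$$\nu(\|z\|\ge r)\lesssim r^{-\alpha}\,\mathbb E\|G\|^\alpha\lesssim(\sqrt d/r)^\alpha.$$
When $R^2/\Lambda_d$ is large enough, Lemma B.1 applies with $k=\alpha$ and $\delta\asymp\sqrt d$, and $(\rho/\delta)^2\asymp q$. On the support of its test function, $\omega\lesssim\rho^2\asymp dq$. Therefore
$$\int\omega\|\nabla f\|^2\,\mathrm d\mu_p\lesssim p\,q^{-\alpha/2}.$$
On the same set, the bracket in (5) is $\lesssim\Lambda_dq^{\alpha/2}$. So the right-hand side of (4) is $\lesssim1$ for $p=1/2$, and that of (5) is $\lesssim p_*\Lambda_d$ for $p=p_*$. The variance and entropy bounds of Lemma B.1 give the reverse inequalities. ∎

### C.3 Proof of Theorem 4.2

Apply Lemma A.2 and (19) with $\ell=0$ and $t=1+\|x-x'\|$. Put $Y=X+Z$ and $k=1+\alpha/2$. By (9), (20) and Young's inequality,
$$\begin{aligned}\operatorname{Var}_\mu f&\lesssim\mathbb E\big[(1+R^\alpha+\|X\|^\alpha)(1+\|Z\|^2)\|\nabla f(Y)\|^2\big]\\&\lesssim\mathbb E\big[\big(\omega(Y)^k+(1+\|Z\|^2)^k\big)\|\nabla f(Y)\|^2\big].\end{aligned}$$

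Let $\beta=(d+\alpha)/2$, so that $\beta\ge k$ because $d\ge2$. For fixed $y$, put $V=1+\|y-X\|^2$ with $X\sim\pi$. Bayes' formula and two applications of Jensen's inequality give
$$\mathbb E[(1+\|Z\|^2)^k\mid Y=y]=\frac{\mathbb EV^{k-\beta}}{\mathbb EV^{-\beta}}\le(\mathbb EV^{-\beta})^{-k/\beta}\le(\mathbb EV)^k\lesssim\omega(y)^k.$$
Substituting this into the variance bound completes the proof. ∎
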